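\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{How Much of the Core Can a Validator Extract?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The core of the block building game predicts a minimum payment to the validator. We study how much of this payment can be collected when searchers' values are private and need not be submodular. In our model the validator is passive, each searcher has one bundle and a private value for its inclusion, and it is public which bundles fit together.

Suppose that bundles clash when they share a pool, that a bundle uses at most $d$ pools, and that at most $\Delta$ bundles compete for a pool. We find a threshold between two and three pools. For $d=2$, a deterministic polynomial-time truthful mechanism always collects a fifth of the minimum core payment. For every fixed $d\ge3$, the best fraction that a randomized truthful mechanism can guarantee is $(1+o(1))/\ln\Delta$ as $\Delta\to\infty$. Indeed, there are three-pool markets with independent values in which the core gives the validator almost all of the expected block value, but every Bayes--Nash equilibrium of every mechanism with voluntary participation gives it a vanishing share.

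The dependence on competition disappears if we compare with an approximate core, in which the bids of losing searchers are discounted by a factor $1-\varepsilon$. A randomized truthful mechanism, not necessarily polynomial-time, collects a fraction $1/(1+\ln(d/\varepsilon))$ of its minimum payment. For $d\ge3$ this is optimal as $\varepsilon\to0$, including the leading constant.
\end{abstract}

\section{Introduction}

The validator of a block decides which transactions are executed, and searchers who have found arbitrages or liquidations pay to have their bundles included. The value at stake is known as maximal extractable value (MEV)~\cite{daian}. Mamageishvili, Schlegel, Sudakov and Sui~\cite{msss} propose the core as a prediction of how this value is divided, whatever auction is used. For submodular value they support the prediction with a mechanism. The core allocation that is worst for the validator is then the outcome of the Vickrey--Clarke--Groves (VCG) auction, so the validator can collect it without knowing any values in advance.

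Submodularity holds when each bundle competes for a single opportunity. It can fail as soon as one bundle trades on two liquidity pools, because two searchers who each use one of these pools become complements. VCG may then raise nothing although the core promises the validator a large payment. This leaves open whether the core still describes what a validator can extract, or only what a fully informed validator could negotiate.

In this paper, we answer this question in the worst case, for a passive validator and for searchers who each have one bundle and a private value for its inclusion. The pools used by each bundle are public, and two bundles clash if they share a pool. We call the smallest payoff of the validator in the core the \emph{core revenue}. The answer depends on the maximal number $d$ of pools per bundle and on the level of competition, measured by the maximal number $\Delta$ of bundles per pool.

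The first result (Theorem~\ref{thm:two}) concerns $d=2$. A deterministic truthful mechanism, running in polynomial time, collects a fifth of the core revenue on every profile of values, however large and competitive the market is. Thus the lower bound given by the core survives the failure of submodularity, up to a constant.

With a third pool, the number used by a triangular arbitrage, this is no longer true. For every fixed $d\geq3$, the best guarantee of a randomized truthful mechanism is a fraction $(1+o(1))/\ln\Delta$ of the core revenue (Theorem~\ref{thm:three}). The loss is not caused by dominant strategies or by the lack of a prior. We construct three-pool markets with independent values from known distributions in which the expected core revenue is a $1-o(1)$ share of the expected block value. In these markets, every Bayes--Nash equilibrium of every mechanism with voluntary participation leaves the validator an $o(1)$ share (Corollary~\ref{cor:shares}).

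Finally, we show that the growth in $\Delta$ comes from coalitions that can only just afford to displace the winning block. If the bids of losing searchers are discounted by a factor $1-\varepsilon$ in the core constraints, a randomized truthful mechanism collects a fraction $1/(1+\ln(d/\varepsilon))$ of the resulting core revenue (Theorem~\ref{thm:eps}). The mechanism works for any downward-closed family of blocks, with an exchange parameter in place of $d$, and therefore also under a gas limit. The table lists the optimal worst-case ratios of core revenue to collected revenue.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Pools per bundle & Core & Approximate core\\
\hline
$d=1$ & $1$, by~\cite{msss} & at most $1$\\
\hline
$d=2$ & at most $5$ & at most $5$\\
\hline
fixed $d\ge3$ & $(1+o(1))\ln\Delta$ as $\Delta\to\infty$ & $(1+o(1))\ln(d/\varepsilon)$ as $\varepsilon\to0$\\
\hline
\end{tabular}
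\end{center}

\subsection{Glossary of Terms}

\begin{enumerate}
\item {\bf Pool:} A piece of state that at most one bundle in a block can use. The leading example is a mispriced liquidity pool.
\item {\bf Clash:} Two bundles clash if they use a common pool.
\item {\bf Winner, Loser:} A searcher whose bundle is, or is not, in the most valuable block. Our mechanisms may drop a winner who bids below the price set for her.
\item {\bf Passive validator:} A validator with no value of its own for the content of the block.
\end{enumerate}

\subsection{Related Literature}

The block building game is taken from~\cite{msss}. Bahrani, Garimidi and Roughgarden~\cite{bgr} prove impossibility results for active block producers. Boost+~\cite{boost} uses VCG refunds for bundles with storage conflicts, with the aim of incentive compatibility and welfare.

Core payments in auctions are studied in~\cite{am,dm,dr}, and their relation to conflict graphs in~\cite{fritsch}. When VCG is outside the core, core selection and truthfulness are incompatible~\cite{gl}, unless the seller has side information~\cite{pbs}.

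The closest work is that of Goel, Khani and Paes Leme~\cite{gkp}, who introduced core revenue as a benchmark for truthful auctions. For an advertising slot that holds one image or $k$ text ads, they show that the optimal ratio is $\Theta(\log\log k)$ with randomization and $\Theta(\sqrt{\log k})$ without. For general environments with $n$ bidders, a randomized ratio of $O(\log n)$ follows from Micali and Valiant~\cite{mv}. Markakis and Tsikiridis~\cite{mt} obtain $O(\log n)$ deterministically for binary single-parameter bidders. Our upper bounds do not depend on $n$, and our lower bound shows that $\Omega(\log n)$ is unavoidable already for bundles of three items. We are not aware of earlier tight bounds in terms of bundle size.

Several of our tools are standard. Prices drawn on a logarithmic scale and lower bounds from the equal-revenue distribution come from the theory of competitive auctions~\cite{ghksw}, and we use Myerson's payment identity~\cite{myerson}. The rings in Section~\ref{sec:three} adapt the truth-setting gadget for three-dimensional matching~\cite{gj}. The exchange property in Section~\ref{sec:eps} is a weak form of the one in~\cite{fnsw}.

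\section{Examples and Model}

We begin with three small markets and then give the definitions.

\subsection{Examples}

In the first example, two searchers with values $3$ and $2$ compete for one pool. The winner pays at least $2$ in the core, and a second price auction collects this amount.

The second example has two pools, $a$ and $b$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Searcher & $s_1$ & $s_2$ & $s_3$\\
\hline
Pools & $a$ & $b$ & $a,b$\\
\hline
Value & $3$ & $3$ & $2$\\
\hline
\end{tabular}
\end{center}
In the core, $s_1$ and $s_2$ together pay at least $2$. Each of them alone outbids $s_3$, so VCG charges nothing.

The third example has a hub pool $h$ and further pools $a_1,\dots,a_m$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Searcher & $s_0$ & $s_j$ $(1\le j\le m)$ & $s'_j$ $(1\le j\le m)$\\
\hline
Pools & $h$ & $a_j$ & $h,a_j$\\
\hline
Value & $10$ & $2$ & $11$\\
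\hline
\end{tabular}
\end{center}
The winners are $s_0,\dots,s_m$. In the core, $s_0$ and $s_j$ together pay at least $11$, and $s_0$ pays at most $10$. The core revenue is $10+m$. A block holds only one of the losers $s'_j$, yet their threats add up.

\subsection{Model}

Let $\mathcal S$ be a finite set of searchers, each identified with her bundle. Searcher $i$ has a private value $v_i\ge0$ for inclusion and quasi-linear utility. The feasible blocks form a public family $\mathcal B\subseteq2^{\mathcal S}$ that contains all singletons and is closed under taking subsets. For a vector $y$ we write $y(A)=\sum_{i\in A}y_i$.

In a \emph{pool market}, each bundle uses a non-empty set of pools, and the blocks are the sets of bundles with no clash. In a \emph{$(d,\Delta)$-market}, moreover, every bundle uses at most $d$ pools and every pool is used by at most $\Delta$ bundles, where $\Delta\ge2$.

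As in~\cite{msss}, the validator together with $A\subseteq\mathcal S$ generates the value
$$\bar v(A)=\max\{v(B):B\in\mathcal B,\ B\subseteq A\},$$
and a coalition without the validator generates nothing. The core consists of the divisions $x$ of $\bar v(\mathcal S)$ that give each coalition at least its value.

Let $W=W(v)$ be the most valuable block, with ties broken in a fixed lexicographic order. In the core, losers receive $0$, because the validator and $W$ generate all value. A core allocation is therefore described by the payments $p_i=v_i-x_i$ of the winners, and the validator receives $p(W)$. The constraint for the validator and a block $B$ is $p(W\setminus B)\ge v(B\setminus W)$. Taking $B=W\setminus\{i\}$ gives $p_i\ge0$. So the core is the case $\varepsilon=0$ of the next definition.

\begin{definition}
For $\varepsilon\in[0,1]$, a vector $p\in\mathbb R^W$ is an \emph{$\varepsilon$-core payment} if
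\begin{equation}\label{eq:core}
0\le p_i\le v_i\quad(i\in W),\qquad p(W\setminus B)\ge(1-\varepsilon)\,v(B\setminus W)\quad(B\in\mathcal B).
\end{equation}
Let $C_\varepsilon(v)$ be the minimum of $p(W)$ over these vectors. The \emph{core revenue} is $C(v)=C_0(v)$.
\end{definition}

The system~\eqref{eq:core} is feasible, since $p_i=v_i$ solves it. For $\varepsilon>0$, entrants must beat the payments they displace by a margin. An $\varepsilon$-core payment gives each coalition at least $1-\varepsilon$ times its value. Hence a revenue guarantee against $C_\varepsilon$ also holds against the usual multiplicative approximate core. Note that $C_\varepsilon$ can be far below $(1-\varepsilon)C$: in the third example, $C_{1/11}=10$.

\begin{definition}
A mechanism is \emph{truthful} if it is a probability distribution over deterministic mechanisms in which truthful bidding is a dominant strategy and gives non-negative utility. It has \emph{ratio} $\rho$ against $C_\varepsilon$ if its expected revenue is at least $C_\varepsilon(v)/\rho$ for every $v$.
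\end{definition}

Let $\rho(d,\Delta)$ be the infimum of all $\rho$ such that every $(d,\Delta)$-market has a truthful mechanism with ratio $\rho$ against $C$. Define $\rho_\varepsilon(d)$ in the same way against $C_\varepsilon$, with no restriction on $\Delta$.

\subsection{Implementation}

All our mechanisms compute $W$ from the bids and then set a price for each winner.

\begin{lemma}\label{lem:offers}
Suppose that each winner $i$ is assigned a price $\pi_i\ge0$ that depends only on $W$, on the other bids $v_{-i}$, and on random numbers drawn independently of the bids. Then there is a truthful mechanism that includes exactly the winners with $v_i\ge\pi_i$ and charges each of them at least $\pi_i$. All other searchers pay nothing.
\end{lemma}

\begin{proof}
Fix $v_{-i}$ and the random numbers. Whenever $i$ wins, $W$ is the first block that maximizes $v(B\setminus\{i\})$ among the blocks containing $i$. So $W$, and hence $\pi_i$, is the same for all winning bids of $i$. A winner who raises her bid still wins, so these bids form a half-line. Let $\tau_i$ be its infimum. The bids at which $i$ is included form a half-line with infimum $\max(\tau_i,\pi_i)$, and charging this threshold is truthful. The included set is feasible because it is a subset of $W$.
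\end{proof}

For random prices we use the inequality
\begin{equation}\label{eq:int}
\int_a^1u\cdot\mathbf 1[\theta u\le z]\,d\theta\ \ge\ \min(u,z)-au\qquad(u,z\ge0,\ 0\le a\le1).
\end{equation}
It holds because the same integral over $[0,1]$ equals $\min(u,z)$.

\section{Bundles on Two Pools}

Our first main result is that complementarities between two-pool bundles cost only a constant factor.

\begin{theorem}\label{thm:two}
In every pool market with at most two pools per bundle, there is a deterministic polynomial-time truthful mechanism with revenue at least $C(v)/5$ for every $v$.
\end{theorem}

Give each one-pool bundle a dummy pool of its own. Bundles are then the edges of a multigraph on the pools, and blocks are matchings.

The mechanism works in rounds. It keeps the set $U\subseteq W$ of winners that have no price yet, and we write $Q=W\setminus U$. It also keeps weights $w$ on all bundles. Initially $U=W$ and $w=v$. For $T\subseteq U$ let
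$$g(T)=\max\{w(M):M\subseteq\mathcal S\setminus U,\ M\cup(U\setminus T)\in\mathcal B\}-w(Q).$$
This is what the bundles outside $U$ can gain if $T$ leaves the block and the rest of $U$ stays. It is non-negative, as $M=Q$ is allowed, and it does not depend on the weights in $U$. While $U\ne\emptyset$, the mechanism performs the following round.

\begin{enumerate}
\item Choose $T^*\subseteq U$ with $1\le|T^*|\le2$ that maximizes $g$, breaking ties in a fixed order. Let $r=g(T^*)$.
\item For each $i\in T^*$, set the price $\pi_i=r/2$ and the weight $w_i=\min(v_i,2r)$.
\item Remove $T^*$ from $U$.
\end{enumerate}

The next lemma shows that sets of size at most two control all other sets.

\begin{lemma}\label{lem:paths}
At the start of each round, $g(T)\le g(T\setminus\{i\})+2r$ for all $i\in T\subseteq U$.
\end{lemma}

\begin{proof}
Let $M$ attain $g(T)$. The symmetric difference $M\triangle Q$ consists of vertex-disjoint alternating paths and cycles. A vertex of an edge in $U$ is not covered by $Q$, so it can occur in $M\triangle Q$ only as the end of a path.

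At most two components contain a vertex of the edge $i$. Let $P$ be one of them, and let $T_P$ be the set of edges of $U$ that $P$ meets. Then $P$ is a path and $1\le|T_P|\le2$. The set $(Q\triangle P)\cup(U\setminus T_P)$ is a matching, and therefore
$$w(P\cap M)-w(P\cap Q)=w(Q\triangle P)-w(Q)\le g(T_P)\le r.$$
On each of these at most two paths, replace the edges of $M$ by those of $Q$. The result $M'$ has weight at least $w(M)-2r$, and $M'\cup(U\setminus T)\cup\{i\}$ is a matching. Hence $g(T\setminus\{i\})\ge g(T)-2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Given $W$, the price $\pi_i$ is fixed before $v_i$ is used, so Lemma~\ref{lem:offers} applies. Computing $W$, the thresholds $\tau_i$ and the required values of $g$ takes polynomially many maximum weight matching computations.

We claim that $W$ remains a block of maximum $w$-weight throughout. Every block $B$ has the form $M\cup(U\setminus T)$, with $M=B\setminus U$ and $T=U\setminus B$. So the claim is equivalent to
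\begin{equation}\label{eq:inv}
g(T)\le w(T)\quad\text{for all }T\subseteq U.
\end{equation}
It holds initially. Suppose that it holds at the start of a round, and let $w'$ be the weights after step 2. This step changes only weights in $U$, so it does not change $g$. For $T\subseteq U$ let $Z=\{i\in T\cap T^*:v_i>2r\}$. By Lemma~\ref{lem:paths} and~\eqref{eq:inv},
$$g(T)\le g(T\setminus Z)+2r|Z|\le w(T\setminus Z)+2r|Z|=w'(T).$$
Thus $W$ has maximum $w'$-weight. Step 3 changes no weight, and the claim follows.

At the end, losers still have weight $v_j$, winners have weights $0\le w_i\le v_i$, and $W$ has maximum weight. So $(w_i)_{i\in W}$ satisfies~\eqref{eq:core} with $\varepsilon=0$, and $C(v)\le w(W)$.

It remains to compare the revenue of a round with the final weight of $T^*$. By~\eqref{eq:inv} we have $v(T^*)\ge r$, so some member of $T^*$ has value at least $r/2$. Each such member pays at least $r/2$ and has final weight at most $2r$. There is at most one other member, and her weight is below $r/2$. The round therefore collects at least a fifth of the final weight of $T^*$. Summing over rounds completes the proof.
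\end{proof}

In the second example there is one round, with $T^*=\{s_1,s_2\}$ and $r=2$. Both winners pay $1$, which gives the whole core revenue.

\subsubsection*{Capacity Constraints}

The result extends to blocks that hold a limited number of bundles.

\begin{proposition}
Suppose that bundles use at most two pools and that the blocks are the sets of at most $K$ bundles with no clash. Then a deterministic truthful mechanism has revenue at least $C(v)/7$ for every $v$.
\end{proposition}

\begin{proof}
We first show that Lemma~\ref{lem:paths} holds with $3r$ in place of $2r$. For any alternating path $P$ we have $|Q\triangle P|\le|Q|+1$. So $(Q\triangle P)\cup(U\setminus T_P)$ has at most $|W|\le K$ edges when $T_P\neq\emptyset$, and the gain of $P$ is still at most $r$.

Each path at $i$ starts with an edge of $M$, so $|M'|\le|M|$. Hence the matching $M'\cup(U\setminus T)\cup\{i\}$ has at most $K+1$ edges. If it has exactly $K+1$, then $|M'|>|Q|$. In that case $M'\triangle Q$ has a path component $P$ with one more edge of $M'$ than of $Q$. Let $T_P$ be the set of edges of $U$ that $P$ meets, or $\{i\}$ if there are none. The gain of $P$ is at most $g(T_P)\le r$, and switching back along $P$ restores the capacity constraint.

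Now use the weights $\min(v_i,3r)$ in step 2. The proof of Theorem~\ref{thm:two} gives the ratio $(3r+r/2)/(r/2)=7$.
\end{proof}

\section{Bundles on Three or More Pools}\label{sec:three}

A path has only two ends, and this is all that Lemma~\ref{lem:paths} needs. With three pools per bundle, a deviation can branch and can require many winners to leave at once.

\begin{theorem}\label{thm:three}
For every fixed $d\ge3$, as $\Delta\to\infty$,
$$\ln\Delta-3\ln\ln\Delta-O(1)\ \le\ \rho(d,\Delta)\ \le\ \ln\Delta+\ln\ln\Delta+O(1).$$
\end{theorem}

We prove the upper bound first.

\begin{proposition}\label{prop:upper}
Let $D=d^2\Delta$. Every $(d,\Delta)$-market has a truthful mechanism with ratio $\ln D+\ln(1+\ln D)+2$ against $C$.
\end{proposition}

\begin{proof}
For a winner $i$, let $u_i$ be the total value of the losers that clash with $i$.

We first check that $(\min(u_i,v_i))_{i\in W}$ is a core payment. Given a block $B$, let $Z=\{i\in W\setminus B:v_i>u_i\}$. Remove from $B$ all bundles that clash with a member of $Z$, and add $Z$. The removed bundles are losers of total value at most $u(Z)$. The new block is worth no more than $W$, so
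$$v(B\setminus W)-u(Z)\le v((W\setminus B)\setminus Z).$$
This is the core constraint for $B$. Hence $\sum_{i\in W}\min(u_i,v_i)\ge C(v)$.

Next, let $p$ be a core payment with $p(W)=C(v)$. By~\eqref{eq:core}, the value of a loser is at most the total payment of the winners that clash with her. A winner clashes with at most $d\Delta$ losers, so $v(\mathcal S\setminus W)\le d\Delta\,C(v)$. A loser clashes with at most $d$ winners, so $u(W)\le D\,C(v)$.

Let $\kappa=D(1+\ln D)$. Draw $\theta\in[1/\kappa,1]$ with density $1/(\theta\ln\kappa)$ and set $\pi_i=\theta u_i$. By Lemma~\ref{lem:offers} and~\eqref{eq:int}, the expected revenue is at least
$$\frac1{\ln\kappa}\left(C(v)-\frac{D\,C(v)}{\kappa}\right)=\frac{C(v)}{(1+1/\ln D)\ln\kappa}.$$
The denominator is at most $\ln\kappa+2$, since $\ln\kappa\le2\ln D$.
\end{proof}

\subsection{Stochastic Model}

For the lower bound, values are independent and their distributions are commonly known. Each searcher observes only her own value. We allow any mechanism and any Bayes--Nash equilibrium with \emph{voluntary participation}, meaning that every type of every searcher has non-negative expected utility. Truthful mechanisms are a special case.

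The equal-revenue distribution on $[1,R]$ is given by $P[X\ge z]=1/z$ for $1\le z\le R$. It has an atom of mass $1/R$ at $R$, mean $1+\ln R$ and second moment $2R-1$. We need two standard facts about it.

\begin{lemma}\label{lem:er}
\begin{enumerate}
\item[(i)] A searcher whose value has this distribution, independently of the other values, pays at most $1$ in expectation in any such equilibrium.
\item[(ii)] For $N$ independent copies, $P[X_1+\dots+X_N\le N\ln R]\le e^{-N/(4R)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y(z)$ be the probability that type $z$ is included. By Myerson's identity~\cite{myerson}, the expected utility of type $z$ exceeds that of type $1$ by $\int_1^zy$. Type $1$ has non-negative expected utility. So the expected payment is at most
$$\E[Xy(X)]-\int_1^Ry(z)P[X\ge z]\,dz=\left(\int_1^R\frac{y(z)}z\,dz+y(R)\right)-\int_1^R\frac{y(z)}z\,dz\le1.$$

(ii) For $\lambda>0$ we have $\E e^{-\lambda X}\le1-\lambda\E X+\lambda^2\E X^2/2\le\exp(-\lambda(1+\ln R)+\lambda^2R)$. By Markov's inequality, the probability is at most $\exp(-\lambda N+\lambda^2RN)$. Take $\lambda=1/(2R)$.
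\end{proof}

We now build the market. As in the third example, it has many threats that add up in the core, although only one can be carried out. Each threat is directed at a large group of winners. The total value of a group is predictable, while its individual values are not.

Fix integers $m\ge1$ and $k\ge3$, and put
$$N=mk,\quad L=\ln N,\quad R=\frac N{16L},\quad c=\ln R,\quad q=\lceil13kL^2\rceil,\quad H=2Nc.$$
We assume throughout that $N$ exceeds a sufficiently large absolute constant. In particular $1\le c\le L$.

There are $q$ \emph{left rings} and $q$ \emph{right rings}. Ring $\alpha$ has $3k$ pools $(\alpha,a,-)$, $(\alpha,a,0)$, $(\alpha,a,+)$, where $a\in\mathbb Z_k$. There is also a single \emph{token} pool. The bundles are of four kinds.
\begin{enumerate}
\item {\bf Anchors.} For each $\alpha$ and $a$, a bundle of value $3H$ uses $(\alpha,a,-)$, $(\alpha,a,0)$ and $(\alpha,a,+)$.
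\item {\bf Links.} For each $\alpha$ and $a$, a bundle of value $2H$ uses $(\alpha,a,+)$ and $(\alpha,a+1,-)$. If $\alpha$ is a left ring and $a=0$, it also uses the token.
\item {\bf Bridges.} For each left ring $\alpha$, right ring $\beta$ and $a$, a bundle of value $2H+mc$ uses $(\alpha,a,0)$, $(\beta,a,0)$ and $m$ new pools.
\item {\bf Small bundles.} Each of these new pools is used by one further bundle, which uses no other pool. The values of these bundles are independent and equal-revenue on $[1,R]$.
\end{enumerate}
This is an $(m+2,q+1)$-market. Let $G_{\alpha\beta}$ be the group of $N$ small bundles that clash with the $k$ bridges between $\alpha$ and $\beta$. The $q^2$ groups are disjoint. Let $W_0$ be the block of all anchors and all small bundles.

\begin{lemma}\label{lem:rings}
If $v(G_{\alpha\beta})>Nc$ for all $\alpha$ and $\beta$, then $W_0$ is the unique most valuable block, and
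$$C_\varepsilon(v)\ge(1-13\varepsilon k)\,q^2Nc.$$
\end{lemma}

\begin{proof}
Anchors, links and bridges are worth $H$ for each ring pool they use, and a bridge is worth an additional $mc$. The block $W_0$ uses all ring pools. So for a block $B\ne W_0$ that has $b$ bridges and leaves $e$ ring pools unused,
\begin{equation}\label{eq:diff}
v(B)-v(W_0)=-He+mcb-v(\text{small bundles outside }B).
\end{equation}

Call a ring \emph{full} if $B$ uses all its pools. The $2k$ pools of a ring that carry a sign form a cycle, whose edges are alternately anchors and links. No other bundle uses these pools. The cycle has only two perfect matchings. Thus a full ring has either all its anchors in $B$ and meets no bridge of $B$, or has all its links in $B$ and meets exactly $k$ bridges of $B$. In the second case we call it \emph{open}. Because of the token, at most one left ring is open.

Let $f$ be the number of rings that are not full. Then $e\ge f$, and counting bridges at their left ends gives $b\le k(f+1)$. There are three cases.

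If $b=0$, then~\eqref{eq:diff} is negative unless $B$ contains all small bundles and all rings are full. In that case no ring is open, so $B=W_0$, which we excluded.

If $b\ge1$ and $f\ge1$, then $-He+mcb\le-2Ncf+Nc(f+1)\le0$. Some small bundle is outside $B$, so~\eqref{eq:diff} is negative.

If $b\ge1$ and $f=0$, exactly one left ring $\alpha$ is open and $b=k$. Then exactly one right ring $\beta$ is open, and all $k$ bridges join $\alpha$ to $\beta$. So $B$ misses $G_{\alpha\beta}$, and~\eqref{eq:diff} is at most $Nc-v(G_{\alpha\beta})<0$.

This proves $W=W_0$. Now let $p$ be an $\varepsilon$-core payment and fix $\alpha$ and $\beta$. Remove from $W_0$ the group $G_{\alpha\beta}$ and the anchors of both rings. Add the links of both rings and the $k$ bridges between them. This gives a block. The added bundles are worth $6kH+Nc$, and the removed anchors pay at most $6kH$. By~\eqref{eq:core},
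$$p(G_{\alpha\beta})\ge(1-\varepsilon)(6kH+Nc)-6kH=\bigl(1-\varepsilon(12k+1)\bigr)Nc.$$
Summing over the $q^2$ groups gives the claim.
\end{proof}

\begin{proposition}\label{prop:lower}
In this market, for $0\le\varepsilon\le1/(13k)$,
$$\E\,C_\varepsilon(v)\ge(1-1/N)(1-13\varepsilon k)\,q^2Nc,\qquad q^2N(c+1)\le\E\,\bar v(\mathcal S)\le q^2N(c+2).$$
In every Bayes--Nash equilibrium of every mechanism with voluntary participation, the expected revenue is at most $q^2N(1+1/L)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:er}(ii) and the union bound, the assumption of Lemma~\ref{lem:rings} fails with probability at most $q^2e^{-N/(4R)}=q^2N^{-4}$. Since $q\le14NL^2$, this is at most $1/N$ for large $N$. The first bound follows.

A block uses at most $6qk$ ring pools and has at most $qk$ bridges. So its anchors, links and bridges are together worth at most
$$6qkH+qkmc=(12k+1)qNc\le q^2N/L.$$
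The $q^2N$ small bundles form a block, and each has mean $c+1$. This gives both bounds on $\E\,\bar v(\mathcal S)$.

By voluntary participation, anchors, links and bridges together pay at most $q^2N/L$ in expectation. By Lemma~\ref{lem:er}(i), the small bundles pay at most $q^2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound take $m=1$, and let $k$ be the largest integer with $q+1\le\Delta$. Then we have a $(3,\Delta)$-market with $k=\Theta(\Delta/\ln^2\Delta)$ and $c=\ln\Delta-3\ln\ln\Delta-O(1)$. A truthful mechanism with ratio $\rho$ has expected revenue at least $\E\,C(v)/\rho$. Proposition~\ref{prop:lower} with $\varepsilon=0$ gives
\[\rho\ge\frac{(1-1/N)\,c}{1+1/L}\ge c-2.\qedhere\]
\end{proof}

For the same parameters, dividing the bounds of Proposition~\ref{prop:lower} by $\E\,\bar v(\mathcal S)$ gives the validator's shares.

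\begin{corollary}\label{cor:shares}
As $\Delta\to\infty$, there are $(3,\Delta)$-markets with independent values in which the expected core revenue is a share $1-O(1/\ln\Delta)$ of $\E\,\bar v(\mathcal S)$. In these markets, the expected revenue in any Bayes--Nash equilibrium of any mechanism with voluntary participation is at most a share $(1+o(1))/\ln\Delta$.
\end{corollary}

\begin{remark}
These markets have $n=O(\Delta^3)$ searchers. So a ratio of at least $(1/3-o(1))\ln n$ is needed with three pools per bundle, and the general $O(\log n)$ bounds of~\cite{mt,mv} are already tight there up to a constant.
\end{remark}

\section{Approximate Core}\label{sec:eps}

In the market above, a deviating coalition is worth only a factor $1+1/(12k)$ more than the anchors it displaces. We now show that a fixed margin $\varepsilon$ removes all dependence on the level of competition. The argument is not specific to pool markets.

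\begin{definition}
Let $s\ge1$. The family $\mathcal B$ has the \emph{$s$-exchange property} if the following holds for any two blocks $W$ and $B$. There are sets $Y_i\subseteq B\setminus W$, one for each $i\in W\setminus B$, such that each $(B\setminus Y_i)\cup\{i\}$ is a block and no bundle lies in more than $s$ of the sets $Y_i$.
\end{definition}

\begin{observation}\label{obs:exchange}
The $s$-exchange property holds in the following cases.
\begin{enumerate}
\item[(i)] Every block has at most $s$ bundles.
\item[(ii)] The blocks are the independent sets of a graph whose induced stars have at most $s$ leaves. This includes pool markets with at most $s$ pools per bundle.
\item[(iii)] The blocks are those of a pool market with at most $d$ pools per bundle that also respect a gas limit. Every bundle uses between $1$ and $\gamma$ units of gas, and $s=d+\lceil\gamma\rceil+1$.
\end{enumerate}
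\end{observation}

\begin{proof}
In (i) take $Y_i=B\setminus W$. In (ii) let $Y_i$ be the set of neighbors of $i$ in $B$.

In (iii), let $\sigma$ be the gas left unused by $B$. Represent bundles by half-open intervals whose lengths are their gas. Place those of $B\setminus W$ consecutively from $0$, and those of $W\setminus B$ consecutively from $-\sigma$. Since $W$ respects the limit, the second row ends no later than the first. Let $Y_i$ consist of the bundles of $B\setminus W$ that clash with $i$ or whose interval meets that of $i$. Their gas, together with $\sigma$, covers the gas of $i$. A bundle of $B\setminus W$ clashes with at most $d$ members of $W$, and its interval meets at most $\lceil\gamma\rceil+1$ intervals of the second row.
\end{proof}

\begin{theorem}\label{thm:eps}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] If $\mathcal B$ has the $s$-exchange property, there is a randomized truthful mechanism with ratio $1+\ln(s/\varepsilon)$ against $C_\varepsilon$.
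\item[(ii)] As $\varepsilon\to0$, we have $\rho_\varepsilon(d)=(1+o(1))\ln(d/\varepsilon)$, uniformly in $d\ge3$.
\end{enumerate}
\end{theorem}

The mechanism asks what each winner would pay in the core if her own value were unlimited. Fix $v$ and write $C_t=C_t(v)$. For a winner $i$, take the linear program that defines $C_t$ and delete the single constraint $p_i\le v_i$. Let $u_i(t)$ be the largest value of $p_i$ among the optimal solutions of this \emph{relaxed program}. Given $W$, the deleted constraint is the only place where $v_i$ appears. So $u_i(t)$ depends only on $W$, $v_{-i}$ and $t$.

By parametric linear programming, $C_t$ and $u_i(t)$ are continuous and piecewise linear in $t\in[0,1]$. The key step is to bound the sum of the estimates $u_i(t)$ by the slope of $C_t$.

\begin{lemma}\label{lem:slope}
Assume the $s$-exchange property. At every $t\in(0,1)$ at which $C_t$ has a derivative $C'_t$,
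$$\sum_{i\in W}\min(u_i(t),v_i)\ge C_t\qquad\text{and}\qquad\sum_{i\in W}u_i(t)\le-s\,C'_t.$$
\end{lemma}

\begin{proof}
Write $u_i=u_i(t)$. Let $p$ be an optimal solution of the original program, and let $p^i$ be an optimal solution of the relaxed program for $i$ with $p^i_i=u_i$. Then $p^i(W)\le C_t$.

For the first inequality it suffices to show $p_i\le u_i$ for each $i$. This is clear if $u_i\ge v_i$. Otherwise $p^i$ is feasible for the original program, so the two programs have the same value. Then $p$ is optimal for the relaxed program, and $p_i\le u_i$ by the definition of $u_i$.

For the second inequality, take an optimal dual solution of the original program. It consists of numbers $\lambda_B\ge0$ for $B\in\mathcal B$ and $\mu_j\ge0$ for $j\in W$ such that
$$\sum_{B\not\ni j}\lambda_B-\mu_j\le1\quad(j\in W),\qquad C_t=(1-t)\Lambda-\sum_{j\in W}\mu_jv_j,\qquad\text{where }\Lambda=\sum_B\lambda_B\,v(B\setminus W).$$
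The dual constraints do not involve $t$. Weak duality therefore gives $C_{t'}\ge C_t-(t'-t)\Lambda$ for all $t'\in[0,1]$, and so $\Lambda=-C'_t$.

For each block $B$, let $Y_i(B)$ be the sets given by the exchange property for $W$ and $B$, and put $Y_i(B)=\emptyset$ for $i\in W\cap B$. The vector $p^i$ satisfies the constraint of the block $(B\setminus Y_i(B))\cup\{i\}$, which reads
$$p^i\bigl(W\setminus(B\cup\{i\})\bigr)\ge(1-t)\bigl(v(B\setminus W)-v(Y_i(B))\bigr).$$
Using the dual constraints and $0\le p^i_j\le v_j$ for $j\ne i$, we obtain
\begin{align*}
\sum_{j\in W\setminus\{i\}}p^i_j&\ge\sum_B\lambda_B\,p^i\bigl(W\setminus(B\cup\{i\})\bigr)-\sum_{j\in W\setminus\{i\}}\mu_jp^i_j\\
&\ge(1-t)\Lambda-\sum_B\lambda_B\,v(Y_i(B))-\sum_{j\in W}\mu_jv_j\ =\ C_t-\sum_B\lambda_B\,v(Y_i(B)).
\end{align*}
Since $p^i(W)\le C_t$, it follows that $u_i\le\sum_B\lambda_B\,v(Y_i(B))$. The exchange property gives $\sum_{i\in W}v(Y_i(B))\le s\,v(B\setminus W)$ for each $B$. Summing over $i$ yields $\sum_{i\in W}u_i\le s\Lambda$.
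\end{proof}

The slope can be much larger than $C_t$ at a given $t$. The mechanism avoids this problem by choosing $t$ at random.

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
(i) Draw $(t,\theta)$ from the region $0<t\le\varepsilon$, $t/s\le\theta\le1$, with density $1/(J\theta)$. The normalizing constant is
$$J=\int_0^\varepsilon\ln\frac st\,dt=\varepsilon\left(1+\ln\frac s\varepsilon\right).$$
Set the price $\pi_i=\theta u_i(t)$ for each winner $i$. The mechanism is truthful by Lemma~\ref{lem:offers}. By~\eqref{eq:int} and Lemma~\ref{lem:slope}, its expected revenue is at least
$$\frac1J\int_0^\varepsilon\sum_{i\in W}\left(\min(u_i(t),v_i)-\frac ts\,u_i(t)\right)dt\ \ge\ \frac1J\int_0^\varepsilon(C_t+tC'_t)\,dt.$$
The last integrand is the derivative of $tC_t$. So the right-hand side equals $\varepsilon C_\varepsilon/J=C_\varepsilon/(1+\ln(s/\varepsilon))$.

(ii) Part (i) and Observation~\ref{obs:exchange}(ii) give $\rho_\varepsilon(d)\le1+\ln(d/\varepsilon)$. For the converse, use the market of Section~\ref{sec:three} with $m=d-2$ and $k=\lfloor1/(\varepsilon\ln(1/\varepsilon))\rfloor$. As $\varepsilon\to0$ we have $k\to\infty$ and $\varepsilon k\to0$. Since $m\ge d/3$,
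$$L\ge\ln(d/\varepsilon)-\ln\ln(1/\varepsilon)-O(1)\qquad\text{and}\qquad c=L-\ln(16L)=(1-o(1))L,$$
uniformly in $d$. Proposition~\ref{prop:lower} now gives
\[\rho_\varepsilon(d)\ge\frac{(1-1/N)(1-13\varepsilon k)\,c}{1+1/L}\ge(1-o(1))\ln(d/\varepsilon).\qedhere\]
\end{proof}

We can also say exactly which classes of conflict graphs allow a constant ratio against the approximate core. The necessity part adapts the text-and-image lower bound of~\cite{gkp}.

\begin{corollary}
Fix $0<\varepsilon<1$ and a class of graphs, and let blocks be independent sets. The graphs in the class admit truthful mechanisms with uniformly bounded ratio against $C_\varepsilon$ if and only if their induced stars have bounded size.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:eps}(i) and Observation~\ref{obs:exchange}(ii).

Conversely, take an induced star with a large number $N$ of leaves, and let $R=N/(16\ln N)$ and $c=\ln R$. Give the leaves independent equal-revenue values on $[1,R]$. Give the center the value $NX$, where $X$ is independent and equal-revenue on $[1,c]$. All other values are $0$. By Lemma~\ref{lem:er}(i), the expected revenue is at most $2N$.

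The winning block misses either the center or all leaves. By~\eqref{eq:core}, $C_\varepsilon$ is thus at least $1-\varepsilon$ times the smaller of $NX$ and the total value of the leaves. By Lemma~\ref{lem:er}(ii), the leaves are worth more than $Nc\ge NX$ with probability at least $1-N^{-4}$. Hence $\E\,C_\varepsilon\ge(1-\varepsilon)(1-N^{-4})N(1+\ln c)$, and the ratio is $\Omega(\ln\ln N)$.
\end{proof}

\begin{remark}
The corollary is false for the exact core. The clash graphs of three-pool markets have no induced star with four leaves, yet their ratio is unbounded by Theorem~\ref{thm:three}.
\end{remark}

\section{Conclusion}

We have determined how much of the core revenue a passive validator can guarantee when each searcher has one bundle with a private value and public clashes. With at most two pools per bundle, a constant fraction can be collected, although submodularity fails. With any fixed larger number of pools, the optimal fraction is $(1+o(1))/\ln\Delta$. Already with three pools, the core can assign almost all value to a validator who obtains almost none of it in equilibrium. Against the approximate core, the optimal fraction for $d\ge3$ is $(1+o(1))/\ln(d/\varepsilon)$ as $\varepsilon\to0$.

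These are worst-case statements, and we do not claim that observed markets resemble the one in Section~\ref{sec:three}. Our mechanisms may drop winners. Running VCG instead with probability $1/2$ secures half of the optimal block value and at most doubles each ratio. For $d\ge3$ the mechanisms need the optimal block, which is NP-hard to find, and Theorem~\ref{thm:eps} also needs optimal core payments. The main open question is whether similar guarantees hold for searchers who control several bundles or can bid under several identities.

\begin{thebibliography}{99}

\bibitem{am} L. M. Ausubel and P. Milgrom. Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics}, 1(1), 2002.

\bibitem{bgr} M. Bahrani, P. Garimidi, and T. Roughgarden. Transaction fee mechanism design in a post-MEV world. In \emph{Advances in Financial Technologies}, 2024.

\bibitem{daian} P. Daian, S. Goldfeder, T. Kell, Y. Li, X. Zhao, I. Bentov, L. Breidenbach, and A. Juels. Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability. In \emph{IEEE Symposium on Security and Privacy}, 2020.

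\bibitem{dm} R. Day and P. Milgrom. Core-selecting package auctions. \emph{International Journal of Game Theory}, 36:393--407, 2008.

\bibitem{dr} R. Day and S. Raghavan. Fair payments for efficient allocations in public sector combinatorial auctions. \emph{Management Science}, 53(9):1389--1406, 2007.

\bibitem{fnsw} M. Feldman, J. Naor, R. Schwartz, and J. Ward. Improved approximations for $k$-exchange systems. In \emph{European Symposium on Algorithms}, 2011.

\bibitem{fritsch} R. Fritsch, Y. Lee, A. Meier, Y. Wang, and R. Wattenhofer. Understanding the relationship between core constraints and core-selecting payment rules in combinatorial auctions. arXiv:2204.11708, 2022.

\bibitem{gj} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{gkp} G. Goel, M. R. Khani, and R. Paes Leme. Core-competitive auctions. In \emph{ACM Conference on Economics and Computation}, 2015. arXiv:1505.07911.

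\bibitem{gl} J. K. Goeree and Y. Lien. On the impossibility of core-selecting auctions. \emph{Theoretical Economics}, 11(1):41--52, 2016.

\bibitem{ghksw} A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, and A. Wright. Competitive auctions. \emph{Games and Economic Behavior}, 55(2):242--269, 2006.

\bibitem{msss} A. Mamageishvili, C. Schlegel, B. Sudakov, and D. Sui. Searcher competition in block building. arXiv:2407.07474, 2024.

\bibitem{mt} E. Markakis and A. Tsikiridis. On core-selecting and core-competitive mechanisms for binary single-parameter auctions. In \emph{Web and Internet Economics}, 2019.

\bibitem{mv} S. Micali and P. Valiant. Collusion-resilient revenue in combinatorial auctions. Technical report, MIT, 2007.

\bibitem{myerson} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{pbs} S. Prasad, M.-F. Balcan, and T. Sandholm. Weakest bidder types and new core-selecting combinatorial auctions. arXiv:2505.13680, 2025.

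\bibitem{boost} M. Zhang, S. Yang, K. Nayak, and F. Zhang. Boost+: Equitable, incentive-compatible block building. arXiv:2602.04007, 2026.

\end{thebibliography}

\end{document}
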